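# Separated Continuous Conic Programming: Universality of the Optimal Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which sets can be the optimal set of a *separated continuous conic program* (SCCP). We consider *regular* programs: those that satisfy the strong feasibility hypothesis of Wang, Zhang and Yao and have bounded controls and complete recourse. With polyhedral cones, the optimal cumulative controls at the final time form a polytope. With half-lines and copies of any one non-polyhedral semialgebraic proper cone, every nonempty compact convex subset of $\mathbb R^n$ is affinely isomorphic to the optimal set of a regular program of size $O(n)$. With second-order cones and rational data, the rational affine images of the optimal final vectors are exactly the nonempty compact intersections of recursively enumerable families of rational half-spaces. Three consequences follow for regular programs over second-order cones. Discretized solutions can converge arbitrarily slowly to a unique optimal solution. Equality of the optimal value with a given rational number is undecidable. No algorithm approximates an optimal solution to a prescribed accuracy.

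**Keywords:** continuous optimization, conic programming, representability, discretization, undecidability.

**MSC subject classification:** 90C25, 49M25, 03D35.

## 1 Introduction

This paper concerns the following problem, introduced by Wang, Zhang and Yao [15]:

$$
\begin{array}{lll}
(SCCP) & \max & \int_0^T [(\gamma+(T-t)c)'u(t)+d'x(t)]\,dt\\
& \text{s.t.} & \alpha+ta-\int_0^t Gu(s)\,ds-Fx(t)\in\mathcal K_1,\\
&& b-Hu(t)\in\mathcal K_2,\\
&& u(t)\in\mathcal K_3,\quad x(t)\in\mathcal K_4,\quad t\in[0,T].
\end{array}\tag{1}
$$

The control $u$ and the state $x$ are bounded measurable functions, the $\mathcal K_i$ are closed convex cones, and a prime denotes transposition. If all the cones are orthants, (1) is a *separated continuous linear program* (SCLP).

One reason given in [15] for passing from orthants to cones is the gain in modeling power. We ask how large the gain is: *which sets occur as the optimal set of an SCCP?*

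The form of (1) suggests a modest answer. The matrices do not depend on time. No constraint contains both $u(t)$ and $x(t)$, so even the equation $\dot x=x$ cannot be written down. The feasible values of $\int_0^Tu\,dt$ are already attained by constant controls, so an ordinary conic program describes them.

The optimal set behaves quite differently. We work with *regular* programs, which satisfy the hypothesis of the strong duality theorem in [15] and have bounded controls and complete recourse (§2). Our results are as follows.

- For a regular program with polyhedral cones, the optimal values of $\int_0^Tu\,dt$ form a polytope (Proposition 2.2).
- Half-lines and copies of one *curved* cone produce every nonempty compact convex subset of $\mathbb R^n$, up to affine isomorphism. A single family of regular programs, of size $O(n)$ and with $n+1$ real parameters, suffices (Theorem 4.2). Every non-polyhedral semialgebraic proper cone is curved, and so is the exponential cone.
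- With second-order cones and rational data, we obtain exactly the nonempty compact convex sets whose defining inequalities can be listed by an algorithm (Theorem 4.6).

These results bear on a question left open in [15], whether the solutions of the discretized programs converge along with their values. For regular programs they do approach the optimal set. But already with second-order cones the convergence can be arbitrarily slow, and no algorithm can locate an optimal solution to a given accuracy (Theorems 5.1 and 5.2).

The main idea is to undo the separation. A strictly convex piece of the boundary of a cone lets us multiply a state by $t$, and also a control by $t$. The identity

$$\frac{d}{dt}(ty)-t\,\frac{dy}{dt}=y$$

then makes the state $y$ available as a control. This gives differential equations with a singular point at $t=0$, whose oscillating solutions can test infinitely many inequalities in finite time.

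The two subsections below review earlier work and the facts we need. In §2 we define regular programs and treat the polyhedral case. The separation is removed in §3, and the universality theorems are proved in §4. Applications follow in §5, and §6 lists limitations and open questions.

### 1.1 Related Literature

The SCLP goes back to Anderson [2]. Pullan [11], Weiss [16], and Shindin and Weiss [14] showed, under various hypotheses, that it has optimal solutions with finitely many pieces. Our polyhedral result is a short deduction from [14]. For general cones, Wang, Zhang and Yao [15] proved strong duality and an $O(1/m)$ error bound for the optimal value on $m$ equal segments. Ahmadi and El Khadir [1] studied time-varying semidefinite programs, in which separation is not assumed and the data are polynomial in time. We know of no earlier description of the optimal sets that non-polyhedral SCCPs can have.

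For ordinary conic programs, representability is severely limited. The optimal set of a second-order cone or semidefinite program is semialgebraic. Fawzi [8] proved that the $3\times3$ positive semidefinite cone has no second-order cone representation. Scheiderer [13] found convex semialgebraic sets with no semidefinite representation, and Bodirsky, Kummer and Thom [5] showed that the copositive cones of order at least five are among them. A recent preprint [17] obtains all co-computably enumerable closed convex subsets of a cube from entropy and rank cones. In our setting the three-dimensional second-order cone suffices, and the complexity comes from continuous time.

Two devices in §4 are borrowed. The first is the function $2-\cos s-\cos\omega s$ with a Liouville number $\omega$, which is very small only at sparse times. It appears in Basu, Bose and Vijayaraghavan [3]. Such Diophantine constructions, and the storage of a sequence in a real parameter, belong to the theory of universal differential equations; see Boshernitzan [6] and Bournez and Pouly [7]. The second device is the translation of Diophantine equations into trigonometric inequalities along a dense curve. It is due to Richardson [12], and Laczkovich [9] showed that the constant $\pi$ can be avoided. We prove the versions we need. Our contribution is to realize these constructions inside a convex, separated program with constant coefficients.

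### 1.2 Preliminaries

1. A cone is *proper* if it is closed, convex, pointed and has nonempty interior. A program is *over $K$* if each $\mathcal K_i$ is a finite product of copies of $K$ and $\mathbb R_+$. Its *size* is the number of variables plus the number of these factors.

2. We call a proper cone $K$ *curved* if there are a linear map $\Lambda$ on $\mathbb R^3$ and a convex function $\phi:\mathbb R\to\mathbb R$, strictly convex on $[-2,2]$, such that
$$\Lambda(1,\sigma,\rho)\in K\iff\rho\ge\phi(\sigma),\qquad \Lambda(1,\sigma,\rho)\in\operatorname{int}K\ \text{ if }\rho>\phi(\sigma).$$
For the second-order cone $\mathrm{SOC}(3)$, take $\Lambda(\lambda,\sigma,\rho)=(\lambda+\rho,\lambda-\rho,2\sigma)$ and $\phi(\sigma)=\sigma^2$. For the exponential cone, take $\phi=\exp$.

3. Semialgebraic sets are closed under first-order definitions and have finitely many connected components. A semialgebraic function on $\mathbb R^n$ is $C^2$ on a dense open semialgebraic set. First-order statements about the reals with rational coefficients are decidable (Tarski). See [4].

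4. If $\nu_0,\dots,\nu_k$ are linearly independent over $\mathbb Q$, every point of the torus $(\mathbb R/2\pi\mathbb Z)^{k+1}$ is a limit point of $s(\nu_0,\dots,\nu_k)$ as $s\to-\infty$ (Kronecker). Square roots of distinct primes are linearly independent over $\mathbb Q$.

5. Every recursively enumerable (r.e.) subset of $\mathbb Z^k$ is a coordinate projection of the set of integer zeros of an integer polynomial (Davis, Putnam, Robinson and Matiyasevich; see [10]).

**Lemma 1.1** *A non-polyhedral semialgebraic proper cone is curved.*

**Proof.** Fix $e\in\operatorname{int}K$ and let $f(k)=\min\{\rho:k+\rho e\in K\}$. This function is finite, convex and semialgebraic, with $K=\{f\le0\}$ and $\operatorname{int}K=\{f<0\}$. It is $C^2$ on a dense open set with finitely many components.

If its Hessian vanished on all of them, $f$ would be a maximum of finitely many affine functions, and $K$ would be polyhedral. Hence $\phi(\sigma)=f(k_0+\sigma k_1)$ is strictly convex on $[-2,2]$ for some $k_0$ and some short vector $k_1$. Take $\Lambda(\lambda,\sigma,\rho)=\lambda k_0+\sigma k_1+\rho e$. $\square$

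## 2 Regular Programs and Their Optimal Sets

We rescale time so that $T=1$. The duality theory of [15] rests on two ordinary conic programs:

$$
\begin{array}{ll}
(CP_1)&\max\{c'u+d'x:\ \alpha+a-Gu-Fx\in\mathcal K_1,\ b-Hu\in\mathcal K_2,\ u\in\mathcal K_3,\ x\in\mathcal K_4\},\\[2pt]
(CP_2)&\min\{a'p+b'q:\ G'p+H'q-\gamma-c\in\mathcal K_3^*,\ F'p-d\in\mathcal K_4^*,\ p\in\mathcal K_1^*,\ q\in\mathcal K_2^*\}.
\end{array}
$$

Such a program is *strongly feasible* if some point satisfies all its constraints in the interiors of the cones. We call (1) *regular* if the following hold.

- **(R1)** $(CP_1)$ and $(CP_2)$ are strongly feasible and have finite optimal values.
- **(R2)** The control set $D=\{u\in\mathcal K_3:b-Hu\in\mathcal K_2\}$ is bounded.
- **(R3)** There is *complete recourse*: $-Fx_0\in\operatorname{int}\mathcal K_1$ for some $x_0\in\mathcal K_4$.

Condition (R1) is the hypothesis of [15, Theorem 3.5]. The other two ensure that the optimal value is attained.

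**Notation and Conventions:**

- $U(t)=\int_0^tu(s)\,ds$ is the cumulative control, and $v$ is the optimal value of (1).
- The *optimal set* $\mathcal O\subset C[0,1]$ consists of the cumulative controls of optimal solutions. We write $\mathcal O(1)=\{U(1):U\in\mathcal O\}$.
- The *discretized program* of [15] restricts $u$ to be constant, and $x$ to be linear, on each of $m$ equal segments. The state is continuous, with $x(0)$ a prescribed feasible value. Its optimal set is $\mathcal O_m$.

**Proposition 2.1** *For a regular program, $\mathcal O$ and $\mathcal O_m$ are nonempty, compact and convex. Moreover, $\max_{U\in\mathcal O_m}\operatorname{dist}(U,\mathcal O)\to0$ in the uniform norm.*

**Proof.** Let $\psi(\beta)=\sup\{d'x:\beta-Fx\in\mathcal K_1,\ x\in\mathcal K_4\}$. By (R3), $\psi(\beta)\ge-B_0|\beta|$ for a constant $B_0$. A strongly feasible $p$ for $(CP_2)$ gives $d'x\le p'\beta-\epsilon|x|$ for all feasible $x$, with a fixed $\epsilon>0$. So the supremum is attained, and maximizers have norm $O(|\beta|)$. The function $\psi$ is finite, concave and positively homogeneous, hence Lipschitz.

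Selecting maximizers measurably, we reduce (1) to maximizing

$$J(U)=\gamma'U(1)+\int_0^1[c'U(t)+\psi(\beta(t))]\,dt,\qquad \beta(t)=\alpha+ta-GU(t),$$

over the Lipschitz functions with $U(0)=0$ and $\dot U\in D$. These form a compact convex subset of $C[0,1]$, on which $J$ is concave and continuous.

Up to an additive constant, the discretized program maximizes, over the piecewise linear $U$, the function $J_m$ obtained from $J$ by replacing $\int_0^1\psi(\beta(t))\,dt$ with

$$\frac1m\sum_{i=1}^{m-1}\psi(\beta(i/m))+\frac1{2m}\psi(\beta(1)).$$

Let $U^m$ be the piecewise linear interpolant of a feasible $U$. It is feasible and $U^m(1)=U(1)$. The Lipschitz bounds give an integer $B$, independent of $U$ and $m$, with

$$|J_m(U^m)-J(U)|\le B/m.\tag{2}$$

Thus $J\ge v-2B/m$ on $\mathcal O_m$, and compactness gives the last assertion. $\square$

For polyhedral cones we use a theorem of Shindin and Weiss [14, Theorems 2.8 and 4.1]. It concerns the pair

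$$
\begin{array}{ll}
\max\ \int_{0-}^1(\bar\gamma+(1-t)\bar c)'dV(t)&\text{s.t. } AV(t)\le\bar\beta+t\bar b,\\[2pt]
\min\ \int_{0-}^1(\bar\beta+(1-t)\bar b)'dP(t)&\text{s.t. } A'P(t)\ge\bar\gamma+t\bar c,
\end{array}
$$

where $V$ and $P$ are nonnegative, nondecreasing and right continuous. If both problems are feasible, there is no duality gap, and each has an optimal solution that is continuous and piecewise linear on $(0,1)$ with finitely many pieces. Optimality is then equivalent to complementary slackness, with the dual read in reversed time.

**Proposition 2.2** *For a regular program with polyhedral cones, $\mathcal O(1)$ is a polytope.*

**Proof.** Here $D$ is a polytope with vertices $u^j$, and $\psi(\beta)=\min_ip_i'\beta$ for finitely many vectors $p_i$. Write $U=\sum_ju^jV_j$ with $\sum_jV_j(t)=t$. Replace $\psi(\beta(t))$ by $w=w^+-w^-$, subject to $w(t)\le p_i'\beta(t)$ for all $i$.

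This is a feasible problem of the above form in $(V,w^+,w^-)$, with the same optimal $U$. Its dual is feasible: give one row $i$ the multiplier $t$, and give the row $\sum_jV_j\le t$ a large constant multiplier.

Fix a piecewise linear dual optimal solution. The columns of $w^\pm$ force the multipliers of the rows $i$ to add up to $t$. So these multipliers have no atoms, and neither do the $V_j$. On each open linear piece, each dual slack is either identically zero or positive.

Complementary slackness therefore gives a finite partition of $[0,1]$, polytopes $D_l\subseteq D$, and polyhedral cones $B_l$, with the following property: $U$ is optimal if and only if $\dot U\in D_l$ and $\beta(t)\in B_l$ on the $l$-th segment, for every $l$. Here $D_l$ is the convex hull of the vertices with zero dual slack. The cone $B_l$ is the set where $p_i'\beta=\psi(\beta)$ for every $i$ whose multiplier increases on the segment.

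Linear interpolation at the partition points preserves these conditions and $U(1)$. Hence $\mathcal O(1)$ is a projection of a polytope. $\square$

## 3 Undoing the Separation

In this section $K$ is a fixed curved cone. Put $M_0=2+\max_{[-1,1]}|\phi|$.

### 3.1 Clocked Systems

A *clocked system* has unknown controls $u$ and states $x$, and constraints

$$\mathcal A(t,\phi(t),U(t),x(t))\in\mathcal L_1,\qquad\mathcal B(u(t))\in\mathcal L_2\qquad\text{for a.e. }t\in[0,1].\tag{3}$$

The maps $\mathcal A,\mathcal B$ are affine, and $\mathcal L_1,\mathcal L_2$ are products of copies of $K$ and $\mathbb R_+$. The constraints must include a bound on the absolute value of every unknown. We omit these bounds from our descriptions when they follow from the other constraints. Solutions that agree almost everywhere are identified.

The only feature of (3) that (1) lacks is the known function $\phi(t)$. The next lemma supplies it through the objective, and obtains regularity by an exact penalty.

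**Lemma 3.1** *For every clocked system there are a regular SCCP over $K$, of size linear in that of the system, and a number $v_0$, such that $v\le v_0$. Equality holds if and only if the system has a solution. In that case the optimal solutions are, up to a translation of the variables, the solutions of the system with three fixed functions appended.*

**Proof.** Let $M\ge M_0$ bound all the unknowns. Introduce scalar states $r,\xi$ and a scalar control $\zeta$. Put

$$\mathcal A^+(t,r,U,x)=\big(\mathcal A(t,r,U,x),\ \Lambda(1,t,r),\ M-x,\ M-r\big),$$

and let $\mathcal K_1$ be the product of $\mathcal L_1$, $K$ and the appropriate orthant. Choose $e_1\in\operatorname{int}\mathcal K_1$, $e_2\in\operatorname{int}\mathcal L_2$, and $M_1>0$ with $\mathcal B(0)+M_1e_2\in\operatorname{int}\mathcal L_2$.

Let $e$ be the block of $e_1$ that corresponds to $\Lambda(1,t,r)$. By compactness there is $\delta>0$ with

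$$\Lambda(1,t,\phi(t)+1)-\delta e\in K,\qquad t\in[0,1].\tag{4}$$

With $N=1+1/\delta$, consider

$$
\begin{array}{ll}
\max&-\int_0^1(r+N\xi+\zeta)\,dt\\
\text{s.t.}&\mathcal A^+(t,r,U,x)+\xi e_1\in\mathcal K_1,\\
&\mathcal B(u)+\zeta e_2\in\mathcal L_2,\quad u\le M,\quad\zeta\le2M_1,\\
&u,x,r\ge-M,\quad\xi,\zeta\ge0.
\end{array}\tag{5}
$$

Translating $u,x,r$ by $M$ puts (5) in the form (1), with $\mathcal K_3,\mathcal K_4$ orthants, $c=0$ and $d\le0$. The translation only adds a constant to the objective.

*Regularity.* Condition (R2) is clear, and the variable $\xi$ gives (R3). The point $u=0$, $\zeta=M_1$, $x=0$, $r=0$, with $\xi$ large, is strongly feasible for $(CP_1)$. The value of $(CP_1)$ is finite because $c=0$ and $d\le0$.

For $(CP_2)$, start from any $p\in\operatorname{int}\mathcal K_1^*$. Increase its entries in the rows $M-x$ and $M-r$ until $F'p$ is positive in the columns of $x$ and $r$. Then scale $p$ so that $e_1'p<N$. This gives $F'p-d>0$. Next take $q\in\operatorname{int}\mathcal K_2^*$, and increase its entries in the rows bounding $u$ and $\zeta$ until $G'p+H'q-\gamma>0$. So $(CP_2)$ is strongly feasible.

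To bound its value, choose $\bar u\in D$ and, by (R3), $\bar x\ge0$ with $a-G\bar u-F\bar x\in\mathcal K_1$. Every feasible $(p,q)$ satisfies $a'p+b'q\ge\gamma'\bar u+d'\bar x$.

*Optimal solutions.* Add $\delta$ times the constraint $\Lambda(1,t,r)+\xi e\in K$ to $\xi$ times (4). We obtain $\delta r+\xi(\phi(t)+1)\ge(\delta+\xi)\phi(t)$, and hence

$$r+N\xi+\zeta\ge\phi(t)+\xi+\zeta.$$

So the objective of (5) is at most $-\int_0^1\phi$. Equality holds exactly when $\xi=\zeta=0$ and $r=\phi(t)$ almost everywhere, and then $(u,x)$ solves (3).

Conversely, a solution of (3) attains this bound. On the null set where (3) fails, we redefine the variables as in the strongly feasible point above. Since the optimum is attained by Proposition 2.1, the lemma follows. $\square$

### 3.2 Multiplication

Let $\mathrm{Mult}(g,h;y,w,\eta)$ denote the pair of conic constraints

$$\Lambda(2+y,\,2g+w,\,2h+\eta)\in K,\qquad\Lambda(2-y,\,2g-w,\,2h-\eta)\in K.$$

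They are affine in all five arguments.

**Lemma 3.2** *If $|g|\le1$ and $|y|\le1$, then $\mathrm{Mult}(g,\phi(g);y,w,\eta)$ holds if and only if $w=gy$ and $\eta=\phi(g)y$.*

**Proof.** Put $\sigma_\pm=(2g\pm w)/(2\pm y)$ and $\mu_\pm=(2\pm y)/4$. The constraints say that

$$2\phi(g)\pm\eta\ge(2\pm y)\phi(\sigma_\pm).$$

Adding them gives $\phi(g)\ge\mu_+\phi(\sigma_+)+\mu_-\phi(\sigma_-)$, while $g=\mu_+\sigma_++\mu_-\sigma_-$. Strict convexity near $g$ forces $\sigma_\pm=g$. Hence $w=gy$ and $\pm\eta\ge\pm\phi(g)y$. The converse follows by substitution. $\square$

Call a function $g:(0,1]\to[-1,1]$ *available* if some clocked system has exactly one solution, and that solution has $g$ and $\phi\circ g$ among its controls.

**Lemma 3.3** *The function $g(t)=t$ is available.*

**Proof.** Use controls $\sigma,\rho$, with integrals $S,R$, and a state $\eta$. Impose

$$\mathrm{Mult}(t,\phi(t);t,2S,\eta),\qquad\Lambda(1,\sigma,\rho)\in K,\qquad\Big|R(t)-\int_0^1\phi\Big|\le M_0(1-t).$$

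The first constraint gives $2S=t^2$, so $\sigma=t$, and it determines $\eta$. The second then gives $\rho\ge\phi(t)$. By continuity, the third gives $\int_0^1\rho=\int_0^1\phi$. Hence $\rho=\phi(t)$. These functions do satisfy all three constraints. $\square$

Now let $g_0=1$, let $g_1,\dots,g_k$ be available, let $A_i,B_i$ be matrices, and let $Y$ be a polytope. Consider the Lipschitz vector functions $y$ satisfying

$$y(0)=0,\qquad|\dot y|_\infty\le1,\qquad\sum_{i=0}^kg_i(t)\big(A_i\dot y+B_iy\big)\ge0\ \text{ a.e.},\qquad y(1)\in Y.\tag{6}$$

This system is not separated, and its coefficients vary with time.

**Theorem 3.4** *There is a clocked system whose solutions correspond one-to-one to the solutions of (6), and which has both $\dot y$ and $y$ among its controls. Consequently there are a regular SCCP over $K$ and a number $v_0$ such that $v=v_0$ if and only if (6) is solvable. In that case $\mathcal O$ is affinely isomorphic to the solution set of (6), with $y(1)$ a translate of a block of $U(1)$.*

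**Proof.** Include the system of Lemma 3.3 and the systems that make the $g_i$ available. Take $u=\dot y$ as a control, with $|u|_\infty\le1$, so that $|y|_\infty\le1$.

For each coordinate $j$, introduce controls $\dot w_j$ and $\bar u_j$, and let $w_j$ be the integral of $\dot w_j$. Impose

$$\mathrm{Mult}(t,\phi(t);y_j,w_j,\cdot),\qquad\mathrm{Mult}(\sigma,\rho;u_j,\bar u_j,\cdot),$$

where each dot is a new unknown. The first is a constraint on states and integrals of controls. The second is a constraint on controls. By Lemma 3.2, $w_j=ty_j$ and $\bar u_j=t\dot y_j$. Therefore the control

$$\bar y_j:=\dot w_j-\bar u_j$$

equals $y_j$ almost everywhere.

Using Lemma 3.2 on controls again, we form each product $g_iu_j$ and $g_i\bar y_j$ that occurs in (6). The differential inequalities become linear constraints on controls with constant coefficients.

Finally, because $|\dot y|_\infty\le1$, an inequality $\ell'y(1)\le\beta$ is equivalent to

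$$\ell'y(t)\le\beta+|\ell|_1(1-t)\quad\text{for a.e. }t.$$

This expresses $y(1)\in Y$. All new unknowns are bounded by $M_0$ and are affine functions of $y$. Lemma 3.1 gives the remaining assertions. $\square$

**Remark 3.5** Apart from the systems for the $g_i$, the construction uses a bounded number of unknowns and constraints per coordinate, per product and per inequality. The matrices $A_i,B_i$ enter only $H$ and $b$, and they enter affinely. For $K=\mathrm{SOC}(3)$ we have $M_0=3$ and $\int_0^1\phi=1/3$, and (4) holds with $e=(1,0,0)$ and $\delta=1/2$. So in that case rational input gives a rational program and a rational $v_0$, computable from the input.

## 4 Universality

### 4.1 Real Data

Write $\|a\|$ for the distance from $a$ to the nearest integer. Set

$$N_1=16,\qquad N_{i+1}=2^{N_i},\qquad\delta_i=N_i/N_{i+1},\qquad\omega=\sum_{i\ge1}1/N_i.$$

Note that $\delta_i\le1/(8N_i)\le1/(128i)$. For $\theta=(\theta_0,\dots,\theta_n)\in[0,1/16]^{n+1}$, define

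$$f_\theta(s,z)=2n\cos(2\pi\theta_0s)-\sum_{j=1}^nz_j\cos(2\pi\theta_js)+2^{12}n\exp(s)\big(\sin^2\pi s+\sin^2\pi\omega s\big),$$

$$C_\theta=\{z\in[-1,1]^n:f_\theta(s,z)\ge0\text{ for all }s\ge0\}.$$

For large $s$, the last term of $f_\theta$ dominates except near the times $N_i$. At those times the cosines reproduce a prescribed list of inequalities.

Let the list be $\ell_i'z\le\beta_i$ for $i\ge1$, with $\ell_i\in[-1,1]^n$ and $\beta_i\in[-n,n]\cup\{+\infty\}$. Define $\tau_{ij}\in[0,1/2]$ by

$$\cos2\pi\tau_{ij}=\ell_{ij}\quad(j\ge1),\qquad2n\cos2\pi\tau_{i0}=\min\{\beta_i+n/i,\ 2n\},$$

and put

$$\theta_j=\sum_{i\ge1}\frac{\lfloor\tau_{ij}/\delta_i\rfloor}{N_{i+1}}.\tag{7}$$

**Lemma 4.1** *The vector (7) lies in $[0,1/16]^{n+1}$, and*

$$\{z\in[-1,1]^n:\ell_i'z\le\beta_i\ \text{for all }i\}\ \subseteq\ C_\theta\ \subseteq\ \{z:\limsup_i(\ell_i'z-\beta_i)\le0\}.$$

**Proof.** The $i$-th term of (7) is at most $1/N_i-1/N_{i+1}$. So the tail starting at $i$ is at most $1/N_i$, and in particular $\theta_j\le1/16$. The terms before the $i$-th are integer multiples of $1/N_i$. Hence

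$$\|N_i\theta_j-\tau_{ij}\|\le\delta_i.\tag{8}$$

Next, $\omega$ exceeds an odd multiple of $1/N_i$ by less than $2/N_{i+1}$. This gives $\|N_i\omega\|\le2\delta_i$. It also gives, for integers $1\le k<2N_i$ with $k\ne N_i$,

$$\|k\omega\|\ge1/N_i-4\delta_i\ge1/(2N_i).$$

Given $k\ge1$ that is none of the $N_i$, take the least $i$ with $k<2N_i$. Either $i=1$, or $N_i=2^{N_{i-1}}\le2^{k/2}$. In both cases

$$\|k\omega\|\ge2^{-k/2}/32.\tag{9}$$

*First inclusion.* Let $z\in[-1,1]^n$ satisfy all the inequalities. Let $s\ge0$, let $k$ be a nearest integer to $s$, and put $h=|s-k|$. Write $f_\theta=f_1+f_2$, where $f_2$ is the term containing $\exp(s)$. Then $|f_1|\le3n$. Since $|\sin\pi a|\ge2\|a\|$,

$$f_2\ge2^{13}n\exp(k)\big(h^2+\|\omega s\|^2\big).$$

There are three cases.

- If $k=0$, then $f_1\ge2n\cos(\pi/16)-n>0$.
- If $k\ge1$ is none of the $N_i$, use $\|\omega k\|\le h+\|\omega s\|$. With (9), this gives $f_2\ge2^{12}n\exp(k)\|\omega k\|^2\ge4n$.
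- If $k=N_i$, then (8) gives $\|s\theta_j-\tau_{ij}\|\le\delta_i+h/16$. Hence $f_1\ge n(1/i-19\delta_i-2h)$. Also $f_2\ge2nih^2$. Since $19\delta_i\le1/(2i)$ and $2ih^2-2h\ge-1/(2i)$, we get $f_1+f_2\ge0$.

So $z\in C_\theta$.

*Second inclusion.* If $z\in C_\theta$ and $\beta_i$ is finite, then

$$0\le f_\theta(N_i,z)\le\beta_i-\ell_i'z+n/i+19n\delta_i+2^{12}n\exp(N_i)(2\pi\delta_i)^2.$$

The last three terms tend to zero, because $\delta_i^2=N_i^24^{-N_i}$. $\square$

**Theorem 4.2** *Let $K$ be curved and $n\ge1$. There is a family $(SCCP_\theta)$, $\theta\in[0,1/16]^{n+1}$, of regular programs over $K$, of size $O(n)$, in which only $H$ and $b$ depend on $\theta$. There is also a fixed affine map $L$ with the following property. For every nonempty compact convex set $C\subseteq[-1,1]^n$, there is a $\theta$ for which $U\mapsto L(U(1))$ is a bijection from $\mathcal O$ onto $C$.*

**Proof.** Use complex unknowns $y_0,\dots,y_{n+3}$, each standing for two real ones, with the equations $t\dot y_j=\lambda_jy_j$, where

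$$\lambda_j=2+2\pi\mathrm i\theta_j\ \ (0\le j\le n),\qquad\lambda_{n+1}=1,\qquad\lambda_{n+2}=1+2\pi\mathrm i,\qquad\lambda_{n+3}=1+2\pi\mathrm i\omega.$$

Require $y_j(1)=z_j/8$ for $1\le j\le n$, with $z\in[-1,1]^n$ free, and $y_j(1)=1/8$ for the other indices. The solutions are $y_j(t)=y_j(1)t^{\lambda_j}$. They vanish at $0$, and $|\dot y_j|\le|\lambda_j|/8<1$. Add the inequality

$$\operatorname{Re}\Big[2ny_0-\sum_{j=1}^ny_j+2^{11}n(2y_{n+1}-y_{n+2}-y_{n+3})\Big]\ge0.$$

Its left side equals $t^2f_\theta(-\log t,z)/8$.

By Lemma 3.3 this is a system of the form (6). Its solutions correspond one-to-one to the points $z\in C_\theta$. Let $(SCCP_\theta)$ be the program given by Theorem 3.4, and let $L$ read off $z$ from $U(1)$. Whenever $C_\theta$ is nonempty, $U\mapsto L(U(1))$ is a bijection from $\mathcal O$ onto $C_\theta$. Remark 3.5 gives the size and the dependence on $\theta$.

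Given $C$, choose a sequence $\ell_i$ having every point of $[-1,1]^n$ as a limit point, and put $\beta_i=\max_{z\in C}\ell_i'z$. If $z\notin C$, strict separation gives $\limsup_i(\ell_i'z-\beta_i)>0$. So Lemma 4.1 yields $C_\theta=C$. $\square$

After scaling $C$, Lemma 1.1 and Proposition 2.2 give a dichotomy.

**Corollary 4.3** *Let $K$ be a semialgebraic proper cone. If $K$ is polyhedral, $\mathcal O(1)$ is a polytope for every regular program over $K$. Otherwise, every nonempty compact convex subset of $\mathbb R^n$ is affinely isomorphic to both $\mathcal O$ and $\mathcal O(1)$ for some regular program over $K$ of size $O(n)$.*

### 4.2 Rational Data

From now on $K=\mathrm{SOC}(3)$ and $\phi(\sigma)=\sigma^2$. Let $\nu_0,\nu_1,\dots$ be the square roots of the primes. Let $\mathcal E$ be the $\mathbb Q$-algebra of functions on $(0,1]$ generated by

$$t,\qquad\mathsf c_j(t)=\cos(\nu_j\log t),\qquad\mathsf s_j(t)=\nu_j^{-1}\sin(\nu_j\log t).$$

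Its elements are bounded and take rational values at $t=1$. With $\partial=t\,d/dt$, we have

$$\partial t=t,\qquad\partial\mathsf c_j=-\nu_j^2\mathsf s_j,\qquad\partial\mathsf s_j=\mathsf c_j.$$

Hence $\partial\mathcal E\subseteq\mathcal E$.

**Lemma 4.4** *If $f\in\mathcal E$, then $\varepsilon tf$ is available through a rational clocked system for all small rational $\varepsilon>0$. The size of the system is bounded in terms of the degree of $f$ and the number of generators occurring in it.*

**Proof.** Take $t$ and the pairs $\mathsf c_j,\mathsf s_j$ needed for $f$. Let $\mu(t)$ be the vector of all monomials in them of degree at most $2\deg f+1$. Then $\partial\mu=A\mu$ for an integer matrix $A$.

For small rational $\varepsilon_0>0$, the function $y=\varepsilon_0t\mu$ satisfies $y(0)=0$ and $|\dot y|_\infty\le1$. It is the unique solution of

$$t\dot y=(I+A)y,\qquad y(1)=\varepsilon_0\mu(1).$$

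Theorem 3.4 gives a rational clocked system with exactly one solution, having $y$ among its controls. Both $g=\varepsilon tf$ and $g^2=\varepsilon^2t\cdot tf^2$ are rational linear combinations of the coordinates of $y$. Also $|g|\le1$ for small $\varepsilon$. $\square$

Multiplying an inequality by $\varepsilon t$ does not change its solutions. So Theorem 3.4 applies, with rational data, to any finite system of homogeneous linear inequalities in $(y,\dot y)$ with coefficients in $\mathcal E$.

Let $W\subseteq\mathbb Z^{n+1}$ be r.e., and put

$$C_W=\Big\{z\in[-1,1]^n:k_0+\sum_{j=1}^nk_jz_j\ge0\text{ for all }k\in W\Big\}.$$

Choose an integer polynomial $P(k_0,\dots,k_r)$, with $r\ge n$, whose integer zeros project onto $W$. Let $d_P\ge1$ bound its degree. Let $|P|_1$ be the sum of the absolute values of its coefficients, and put $B_P=1+d_P2^{d_P}|P|_1$.

For $w=(\chi_0,\dots,\chi_r,\varpi,\mu,\eta)\in\mathbb R^{r+4}$, put $R=1+|w|^2$ and

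$$\Delta(w)=P(\chi)^2+\big(\mu^2+(\varpi-6)^2-1\big)^2+(1-\cos\varpi)+\sum_{j=0}^r(1-\cos\varpi\chi_j),$$

$$\Phi(w,z)=1+\eta^2\Big(\chi_0+\sum_{j=1}^n\chi_jz_j\Big)+(n+1)^3B_P^2R^{2d_P+4}\Delta(w).$$

**Lemma 4.5** *A point $z\in[-1,1]^n$ belongs to $C_W$ if and only if $\Phi(w,z)\ge0$ for all $w$.*

**Proof.** Suppose $\Phi(\cdot,z)\ge0$, and let $k$ be an integer zero of $P$. Take $\chi=k$, $\varpi=2\pi$ and $\mu^2=1-(2\pi-6)^2$, so that $\Delta=0$. Letting $\eta\to\infty$ gives $k_0+\sum_{j=1}^nk_jz_j\ge0$.

Conversely, let $z\in C_W$ and suppose $\Phi(w,z)<0$. Put $\delta=\sqrt{\Delta(w)}$. The middle term of $\Phi$ has absolute value at most $(n+1)R^2$. Therefore

$$(n+1)B_PR^{d_P+1}\delta<1.\tag{10}$$

In particular $\delta R<1$, so $(\varpi-6)^2\le2$. Now use

$$1-\cos a\ge2\operatorname{dist}(a,2\pi\mathbb Z)^2/\pi^2.$$

It gives $|\varpi-2\pi|\le3\delta$, and $|\varpi\chi_j-2\pi k_j|\le3\delta$ for some integers $k_j$. It follows that $|\chi_j-k_j|\le\delta R$ and $|k_j|\le2R$. Hence

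$$|P(k)|\le\delta+|P|_1d_P(2R)^{d_P-1}\delta R\le B_PR^{d_P}\delta<1.$$

So $P(k)=0$, and $k_0+\sum_{j=1}^nk_jz_j\ge0$. The middle term of $\Phi$ is then at least $-(n+1)R^2\delta$, which exceeds $-1$ by (10). This contradicts $\Phi(w,z)<0$. $\square$

**Theorem 4.6** *For a nonempty compact convex set $C\subset\mathbb R^n$, the following are equivalent.*

(a) *$C=L(\mathcal O(1))$ for a regular program over $\mathrm{SOC}(3)$ with rational data and a rational affine map $L$.*

(b) *$C$ is the intersection of an r.e. family of closed half-spaces with integer coefficients.*

*If (b) holds, the program can be chosen so that $U\mapsto L(U(1))$ is injective on $\mathcal O$.*

**Proof.** (b)$\Rightarrow$(a). After a rational scaling, $C=C_W$ for an r.e. set $W$. Put $E=t+\mathsf c_0^2$ and

$$w(t)=\big(\mathsf s_1(t),\dots,\mathsf s_{r+4}(t)\big)/E(t),\qquad0<t\le1.$$

By Kronecker's theorem, the closure of this curve contains every point

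$$\big(\nu_j^{-1}\sin a_j/\cos^2a_0\big)_{j=1}^{r+4}\qquad\text{with }\cos a_0\ne0.$$

So the curve is dense in $\mathbb R^{r+4}$. By Lemma 4.5, a point $z\in[-1,1]^n$ lies in $C_W$ exactly when $\Phi(w(t),z)\ge0$ for all $t\in(0,1]$.

Along the curve, each argument $q_l(t)$ of a cosine in $\Phi$ belongs to $E^{-2}\mathcal E$ and vanishes at $t=1$. Hence $\partial q_l=h_l/E^3$ with $h_l\in\mathcal E$. Consider

$$y_0=\varepsilon t^4,\qquad y_j=\varepsilon t^4z_j\ \ (1\le j\le n),\qquad Y_l=\varepsilon t^4\exp(\mathrm iq_l).$$

These functions vanish at $0$. Since $E\ge t$, their derivatives are bounded by $1$ for small rational $\varepsilon>0$. They are the unique solution of

$$t\dot y_j=4y_j\ \ (0\le j\le n),\qquad E^3(t\dot Y_l-4Y_l)=\mathrm ih_lY_l,$$

with the terminal values $y_0(1)=Y_l(1)=\varepsilon$ and $y_j(1)=\varepsilon z_j$.

The function $\Phi$ is jointly affine in $z$ and the cosines, with coefficients that are integer polynomials in $w$. Let $\kappa$ bound the degrees of these polynomials. Then $\varepsilon t^4E^\kappa\Phi(w(t),z)$ is a linear form in the $y_j$ and $\operatorname{Re}Y_l$, with coefficients in $\mathcal E$. Require it to be nonnegative, and let $z$ range over $[-1,1]^n$. Lemma 4.4 and Theorem 3.4 now give (a), with the stated injectivity.

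(a)$\Rightarrow$(b). Let $v_m$ be the maximum of $J_m$ in the discretized program. For $k\in\mathbb Z^{n+1}$, let $v(k)$ and $v_m(k)$ be the maxima of $J$ and $J_m$ under the extra constraint

$$k_0+\sum_{j=1}^nk_jL_j(U(1))\le0.$$

Both are $-\infty$ if this constraint is infeasible. Otherwise (2) gives $|v_m(k)-v(k)|\le B/m$. It also gives $|v_m-v|\le B/m$.

The function $k_0+\sum_jk_jz_j$ is positive on all of $C$ if and only if $v(k)<v$. This in turn holds if and only if

$$v_m(k)+2B/m<v_m\quad\text{for some }m.$$

For each $m$ and $k$, the last inequality is decidable by Tarski's theorem. So these $k$ form an r.e. set. By strict separation, their half-spaces intersect in $C$. $\square$

**Remark 4.7** The construction in (b)$\Rightarrow$(a) is computable from $P$, and the size of the program is bounded in terms of $r$ and $d_P$. It also applies when $C_W$ is empty, and $v=v_0$ holds exactly when $C_W\ne\emptyset$.

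## 5 Applications

### 5.1 Convergence of the Discretized Solutions

By (2), the discretized values of a regular program converge at rate $O(1/m)$. By Proposition 2.1, the discretized solutions converge to the optimal solution when it is unique. We now show that no rate accompanies the second statement. Let $U_m$ be the element of $\mathcal O_m$ of least $L^2$ norm.

**Theorem 5.1** *For every positive sequence $\epsilon_m\to0$, there is a regular program over $\mathrm{SOC}(3)$, with real data and of size independent of the sequence, such that $\mathcal O$ is a single point $U^*$ and*

$$|U_m(1)-U^*(1)|\ge\epsilon_m\quad\text{for infinitely many }m.$$

**Proof.** Use $(SCCP_\theta)$ with $n=1$ and $\ell_i=(-1)^i$. This fixes $\theta_1$ through (7). We choose the $\beta_i$, and hence $\theta_0$, in stages. The $i$-th term of $\theta_0$ in (7) is zero if $\beta_i=\infty$. It is positive if $i\ge2$ and $\beta_i\le1$.

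For fixed $m$, the number $z_m(\theta_0)=L(U_m(1))$ is a semialgebraic function of $\theta_0$. The map $L$ is $8$ times one coordinate, plus a constant.

Suppose $\beta_1,\dots,\beta_r$ have been chosen, together with an interval $I\subseteq[-1,1]$ of positive length whose points satisfy these $r$ inequalities. We start with $\beta_1=\infty$ and $I=[-1,1]$. Let $\bar\theta$ be the sum of the first $r$ terms of $\theta_0$. Choose $m$, larger than at earlier stages, with $8\epsilon_m\le|I|/4$.

By semialgebraicity, there is $\delta>0$ such that on $(\bar\theta,\bar\theta+\delta)$ either $z_m$ is always at least the midpoint of $I$, or it is always less. Let $I'$ be the closed left quarter of $I$ in the first case, and the closed right quarter in the second.

Choose $r'>r$ with $1/N_{r'}<\delta$. Set $\beta_i=\infty$ for $r<i<r'$, and choose $\beta_{r'},\beta_{r'+1}$ to express $z\in I'$. Whatever is chosen later, $\theta_0$ will lie in $(\bar\theta,\bar\theta+\delta)$. Hence

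$$\operatorname{dist}(z_m(\theta_0),I')\ge|I|/4\ge8\epsilon_m.$$

Continue with $I'$ in place of $I$.

The intervals shrink to a point $z^*$, which satisfies all the inequalities. Any other point violates infinitely many of them by a fixed amount. Lemma 4.1 gives $C_\theta=\{z^*\}$, so $\mathcal O$ is a single point $U^*$. At each selected $m$,

$$|U_m(1)-U^*(1)|\ge|z_m-z^*|/8\ge\epsilon_m.\qquad\square$$

For rational data, a different algorithm would not help.

**Theorem 5.2** *There is a constant $S$ such that, for regular programs over $\mathrm{SOC}(3)$ with rational data and size at most $S$:*

(i) *no algorithm decides whether $v$ equals a given rational number;*

(ii) *no algorithm, given the program and a rational $\epsilon>0$, returns a rational vector within $\epsilon$ of $\mathcal O(1)$.*

**Proof.** Let $A_+,A_-$ be disjoint r.e. sets of integers that no recursive set separates. In particular, $A_+$ is not recursive. Take $n=1$.

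For (i), let $W_l=\{(-1,0)\}$ if $l\in A_+$, and $W_l=\emptyset$ otherwise. The set $\{(l,k):k\in W_l\}$ is r.e., so one polynomial describes it. Substituting $l$ gives polynomials for the $W_l$ with bounded degree and a fixed number of variables. By Remark 4.7, we can compute from $l$ a program of bounded size and a rational $v_0$, with $v=v_0$ if and only if $l\notin A_+$.

For (ii), let $W_l=\{(-1,\pm1)\}$ if $l\in A_\pm$, and $W_l=\emptyset$ otherwise. Then $L(\mathcal O(1))$ is $\{1\}$ for $l\in A_+$, is $\{-1\}$ for $l\in A_-$, and is $[-1,1]$ otherwise. An algorithm as in (ii) would produce a rational number within $1/2$ of this set. Its sign would separate $A_+$ from $A_-$. $\square$

### 5.2 Semidefinite and Copositive Matrices

For familiar sets the construction is short and explicit. Let $X$ be a symmetric $n\times n$ matrix with $|X_{ij}|\le1$. The function $y=tX$ is characterized by $t\dot y=y$ and $y(1)=X$.

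The curve $(\mathsf c_1(t),\dots,\mathsf c_n(t))$ is dense in $[-1,1]^n$. Hence $X$ is positive semidefinite, or copositive, exactly when

$$\sum_{i,j}\mathsf c_i\mathsf c_j\,y_{ij}\ge0,\qquad\text{respectively}\qquad\sum_{i,j}\mathsf c_i^2\mathsf c_j^2\,y_{ij}\ge0,$$

on $(0,1]$. Each coefficient has bounded degree and involves at most two generators. By Lemma 4.4 and Theorem 3.4, the parts of these two cones in the unit box are affinely isomorphic to optimal sets of regular rational programs over $\mathrm{SOC}(3)$, of size $O(n^2)$.

In finite dimensions, the first cone has no second-order cone representation for $n\ge3$ [8]. The second has no semidefinite representation for $n\ge5$ [5].

### 5.3 Robust SCLP

It is shown in [15, §5.1] that ellipsoidal uncertainty in the matrices of an SCLP leads to an SCCP. Conversely, each of our programs over $\mathrm{SOC}(3)$ can be rewritten as such a robust counterpart.

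Consider a constraint $(a_0,a_1,a_2)\in\mathrm{SOC}(3)$ in the first line of (1). Add nonnegative states $x_k^\pm$, with the equations $a_k=x_k^+-x_k^-$ for $k=1,2$. The constraint is then equivalent to

$$a_0-\eta_1(x_1^+-x_1^-)-\eta_2(x_2^+-x_2^-)\ge0\qquad\text{whenever }\eta_1^2+\eta_2^2\le1.$$

Only $F$ is uncertain here, and the same two parameters serve all rows. Constraints on controls are treated in the same way, with $H$ uncertain.

The rewriting does not preserve regularity or injectivity, but it preserves $L(\mathcal O(1))$. So every nonempty compact convex subset of $\mathbb R^n$ is an affine image of $\mathcal O(1)$ for a robust SCLP with two uncertain parameters in $F$ and two in $H$.

## 6 Concluding Remarks

For regular programs over a semialgebraic proper cone, the set of optimal final vectors is always a polytope if the cone is polyhedral. Otherwise it can be any nonempty finite-dimensional compact convex set, up to affine isomorphism. For rational data over second-order cones, the only restriction on its rational affine images is that their inequalities be recursively enumerable.

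These statements concern exact optimality. They do not give an efficient way to optimize over $C$. Adding a linear function of $z$ to the objective of (5) need not keep $z$ in $C$, because most inequalities of $C$ are tested only on very short time intervals near $t=0$. This is also why Theorems 5.1 and 5.2 are consistent with the approximation of optimal values in [15].

Our construction uses a curved cone both in the state constraints and in the control constraints. We do not know whether curvature on one side alone suffices. That case includes the robust SCLP in which only $F$ is uncertain. We also do not know whether Corollary 4.3 holds without semialgebraicity, for instance for the cone over a convex polygon with infinitely many sides.
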